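# An Exponential Gap between One-Shot and Iterated Retrieval in Symmetric Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auto-associative network with one hidden layer and nondecreasing transition functions has an energy function when its output weights are the transpose of its input weights. Simulations have suggested that feeding the output back improves retrieval. We prove that the gain can be exponential. To correct every single error in the Hamming code of length $n$ in one pass, such a network needs $2^{\Theta(n)}$ hidden units, whatever its real weights and its nondecreasing transition functions. If the visible units are binary, the same holds for any number of passes. With truncated sigmoids, one temperature being used for each layer, two passes and $O(n^2\log n)$ hidden units suffice. A superpolynomial gap between one and two passes holds for all single-error-correcting linear codes with at most $n^{1/18}$ check bits.

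## 1. Introduction

Since Hopfield [4], symmetric connections have been the usual way to make an associative memory settle. Fogelman Soulié, Mejia, Goles, and Martinez [2] obtained energy functions for continuous states in discrete time. They applied them to auto-associators with one hidden layer whose weight matrices satisfy $W_2=W_1^t$. Today these are called denoising autoencoders with tied weights [14]. Their simulations showed better retrieval when the output was fed back, and they recommended iterating.

Later work has dealt with the convergence of continuous-state iterations [6] and with their duration [12]. A different question is raised by [2]: how much can iteration gain? One might expect that a moderate number of additional hidden units could always replace it.

We show that this is false, even for a single wrong bit. The table gives the number of hidden units needed to correct all single errors in the Hamming code of length $n$, using nondecreasing transition functions.

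| Weights | Visible units | Passes | Hidden units |
|---|---|---|---|
| symmetric | binary or continuous | 1 | $2^{\Theta(n)}$ |
| symmetric | binary | any number | $2^{\Theta(n)}$ |
| symmetric | truncated sigmoid | 2 | $O(n^2\log n)$ |
| unconstrained | binary | 1 | $O(n^2\log n)$ |

Symmetry thus has an exponential price. Neither continuous states nor iteration removes it alone, but together they do. The lower bounds assume nothing about the size or precision of the weights.

The obstacle is that a symmetric unit which reads a bit also reinforces that bit, even when it is wrong. We construct a random test on which this reinforcement outweighs the help given by any fixed unit, except with exponentially small probability. Continuous states get around the obstacle: a first pass marks the wrong bit by weakening it slightly, and a second pass acts on the mark.

Section 2 contains the definitions and the earlier bounds. We treat one-shot retrieval in section 3 and iterated retrieval in section 4. Section 5 shows that the assumptions on the connections are needed.

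## 2. Definitions

### 2.1 Auto-associative networks

A network has $n$ visible units and $p$ hidden units, with no connections between hidden units. Hidden unit $j$ has input weights $u_j\in\mathbb R^n$, threshold $c_j$, and transition function $f_j$. When the visible state is $x$, the total input to visible unit $i$ is

$$A_i(x)=\sum_{j=1}^p w_{ij}\,f_j(u_j\cdot x-c_j)+\sum_{k=1}^n d_{ik}x_k-b_i. \tag{2.1}$$

One *pass* is the update

$$x_i(t+1)=g_i[A_i(x(t))]. \tag{2.2}$$

Throughout, all the functions $f_j,g_i:\mathbb R\to\mathbb R$ are nondecreasing. The matrix $D=(d_{ik})$ of *direct connections* is zero unless it is mentioned.

The network is *$\Lambda$-symmetric* if

$$w_{ij}=\lambda_{ij}u_{ji}\quad\text{with } 1\le\lambda_{ij}\le\Lambda. \tag{2.3}$$

It is *symmetric* if $\Lambda=1$, which is the condition $W_2=W_1^t$ of [2].

A *truncated sigmoid* is a continuous odd function that is strictly increasing on $[-1,1]$ and equal to $1$ on $[1,\infty)$.

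### 2.2 Retrieval of a code

Let $h_1,\dots,h_n$ be distinct nonzero vectors, called *columns*, that span $G=\mathbb F_2^r$. The *syndrome* of a set of indices $B$ is $h(B)=\sum_{k\in B}h_k$. The syndrome of $x\in\{-1,1\}^n$ is $\sigma(x)=h(\{k:x_k=-1\})$. We write $x^B$ for $x$ with the bits in $B$ reversed, and $x^i$ for $x^{\{i\}}$. Then $\sigma(x^B)=\sigma(x)+h(B)$.

In this paper, a *code* of redundancy $r$ is a set $\mathcal C=\sigma^{-1}(0)$. These are the binary linear codes with minimum distance at least 3. The *Hamming code* has all nonzero vectors of $G$ as columns, so that $n=2^r-1$. Every vertex of the cube is within distance 1 of exactly one of its words.

A network *corrects $\mathcal C$ in $t$ passes* if, for every $\xi\in\mathcal C$ and every $x(0)\in\{\xi,\xi^1,\dots,\xi^n\}$, we have $\xi_kx_k(s)>0$ for all $k$ and all $s\ge t$. Agreement of signs is also the criterion used in [2].

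If the first pass always gives the wrong bit its correct sign, the monotonicity of $g_i$ implies

$$A_i(x)>A_i(x')\quad\text{whenever }\sigma(x)=\sigma(x')=h_i,\ \ x_i=-1,\ \ x'_i=1. \tag{2.4}$$

This is the only consequence of correct retrieval that the lower bounds use.

### 2.3 Earlier bounds

#### 2.3.1 Symmetric weights

Montúfar and Morton [10] study the sets that a symmetric network of binary units reconstructs exactly. Merely making all the words fixed points is cheap, since the identity map needs only $n$ hidden units.

Martens, Chattopadhyay, Pitassi, and Zemel [8] prove an exponential lower bound for representing a distribution by a restricted Boltzmann machine. They assume an exponential bound on the weights.

Closest to our example, Chaudhuri and Fiete [1] observe that energy descent miscorrects single errors when the Hamming code is embedded through its parity checks. They then construct memories from expander codes, using connections between hidden units. Their observation concerns particular weights. Our bound covers all weights in the architecture (2.1) that satisfy the symmetry condition.

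#### 2.3.2 Arbitrary weights

For one hidden layer and unbounded weights, Kane and Williams [5] prove a bound of about $n^{3/2}$ threshold units. Li, Reichman, Williams, and Wu [7] give bounds for sigmoid networks. A recent preprint of Tomar [13] gives exponential bounds when the output is a linear combination of threshold units, with no final threshold. No bound valid for all one-hidden-layer networks can yield ours, because the task has small unconstrained networks (theorem 4).

## 3. One-shot retrieval

We use two standard tail bounds [3].

- **Hoeffding's inequality.** A sum of at most $n$ independent centered variables, each bounded by $b$ in modulus, exceeds $t$ in modulus with probability at most $2e^{-t^2/(2nb^2)}$.
- **Chernoff's bound.** If each of $\mu$ trials succeeds with probability at least $q$ given the past, then the probability of fewer than $\mu q/2$ successes is at most $e^{-\mu q/8}$.

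A *frame* consists of a vertex $z\in\{-1,1\}^n$ and $m$ disjoint *blocks*, each a set of one or two indices. Let $I$ be the set of indices outside the blocks. A *move* is a union of blocks. Put

$$Q=\{z^B: B\text{ a move}\},\qquad Q_a=\{y\in Q:\sigma(y)=a\}.$$

The frame is *complete* if every $a\in G$ is the syndrome of a move. In that case all the sets $Q_a$ have the same positive size.

For any map $A:\{-1,1\}^n\to\mathbb R^n$, define

$$\Delta(A)=\sum_{i\in I}z_i\Big[\sum_{y\in Q_{h_i}}A_i(y)-\sum_{y\in Q_0}A_i(y^i)\Big]. \tag{3.1}$$

This is linear in $A$. Let $\Delta_j$ be the contribution of hidden unit $j$ in (2.1).

**Lemma 1.** *Suppose that (2.4) holds, that the frame is complete, and that $I\ne\emptyset$. Suppose also that either $D=0$, or all $d_{ii}\ge0$ and every block lies in a move of syndrome $0$. Then $\Delta_j<0$ for some $j$.*

**Proof.** All the arguments of $A_i$ in (3.1) have syndrome $h_i$. Their $i$th bit is $z_i$ in the first sum and $-z_i$ in the second. The two sums have equally many terms, so (2.4) gives $\Delta(A)<0$.

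The thresholds $b_i$ cancel in (3.1), and so do the terms $d_{ik}x_k$ with $k\in I\setminus\{i\}$. If $k$ belongs to a move of syndrome $0$, that move preserves each $Q_a$ and reverses $y_k$, so $\sum_{y\in Q_a}y_k=0$. The direct connections therefore contribute $2|Q_0|\sum_{i\in I}d_{ii}\ge0$. Hence $\sum_j\Delta_j<0$. ∎

In a *random frame*, the blocks have prescribed sizes and their elements are drawn uniformly without replacement. The vertex $z$ is uniform and independent of the blocks.

Fix a hidden unit with input weights $u$. The *cost* of a block $P$ is $|\sum_{k\in P}u_kz_k|$, and the cost of a move is the sum of the costs of its blocks. The frame is *$M$-cheap* for this unit if every $a\in G$ is the syndrome of a move of cost at most $M$.

A pair $\{k,l\}$ is *opposed* if $(u_kz_k)(u_lz_l)\le0$. A given pair is opposed with probability at least $1/2$, and its cost is then $\big||u_k|-|u_l|\big|$.

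**Lemma 2.** *Let unit $j$ of a $\Lambda$-symmetric network have at least $\rho n$ input weights of modulus at least $M$, where $0<\rho\le1$. Let $m\le\rho^2n/(100\Lambda^2)$. The probability that a random frame with $m$ blocks is $M$-cheap and has $\Delta_j<0$ is at most $4ne^{-m}$.*

**Proof.** We omit the index $j$ on $u$, $c$, $f$, and $\lambda$. Condition on the blocks and on the bits of $z$ inside them, and suppose that the frame is $M$-cheap. For each $i\in I$, fix a move $B_i$ of syndrome $h_i$ and cost at most $M$. The bits $z_i$, $i\in I$, are still independent and uniform.

For $i\in I$ and $y\in Q$, put

$$v_i=u_iz_i,\qquad e_i(y)=\sum_{k\in B_i}u_ky_k.$$

On each block $y=\pm z$, so $|e_i(y)|\le M$. The map $y\mapsto y^{B_i}$ is a bijection from $Q_0$ to $Q_{h_i}$. Hence

$$\Delta_j=\sum_{y\in Q_0}\ \sum_{i\in I}\lambda_iv_i\,\big[F_y(v_i)-F_y(e_i(y))\big], \tag{3.2}$$

where $F_y(t)=f(u\cdot y-c)-f(u\cdot y-c-2t)$. This function is nondecreasing and vanishes at $0$. If $M=0$, every term of (3.2) is nonnegative, so assume $M>0$.

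Let $\tilde v_i$ be $v_i$ truncated to $[-M,M]$. Consider two events.

(a) At least $\rho n/5$ indices in $I$ have $v_i\ge M$, and at least $\rho n/5$ have $v_i\le-M$.

(b) $\big|\sum_{i\in Y}\lambda_i\tilde v_i\big|\le M\rho n/5$ for every set $Y=\{i\in I:e_i(y)\ge\theta\}$ with $y\in Q$ and $\theta>0$.

At least $\rho n-2m\ge0.98\rho n$ indices in $I$ have $|u_i|\ge M$. By Chernoff's bound, (a) fails with probability at most $2e^{-\rho n/17}\le2e^{-m}$.

There are at most $n2^m$ nonempty sets $Y$, and they do not depend on the bits of $z$ in $I$. By Hoeffding's inequality, (b) fails with probability at most

$$2n2^m\exp\big(-\rho^2n/(50\Lambda^2)\big)\le2ne^{-m}.$$

Reversing all the blocks negates every $e_i$, so (b) also covers the sets $\{i:e_i(y)\le-\theta\}$.

Assume (a) and (b). We show that each inner sum in (3.2) is nonnegative. On the finitely many arguments that occur, $F_y$ is a nonnegative combination of functions $\mathbf 1[t\ge\theta]$ and $-\mathbf 1[t\le-\theta]$ with $\theta>0$. Changing the signs of all the $v_i$ and $e_i$ exchanges these two types. It therefore suffices to treat $F(t)=\mathbf 1[t\ge\theta]$.

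*Case 1: $\theta>M$.* Then $F(e_i)=0$ for all $i$, and every term is nonnegative.

*Case 2: $\theta\le M$.* If $|v_i|>M\ge|e_i|$, then $F(v_i)-F(e_i)$ is zero or has the sign of $v_i$. Replacing the factor $v_i$ by $\tilde v_i$ can thus only decrease the sum. So the sum is at least

$$\sum_{i:\,v_i\ge\theta}\lambda_i\tilde v_i-\sum_{i:\,e_i\ge\theta}\lambda_i\tilde v_i.$$

The first sum is at least $M\rho n/5$ by (a), and the second is at most $M\rho n/5$ by (b). ∎

**Theorem 1.** *Let a $\Lambda$-symmetric network, with any direct connections satisfying $d_{ii}\ge0$, correct the Hamming code in one pass, or merely satisfy (2.4) for that code. Then*

$$p+1\ \ge\ \frac1{7n}\exp\big(c_0n/\Lambda^4\big),\qquad c_0=10^{-13}. \tag{3.3}$$

**Proof.** Let $\mu=\lfloor n/(12800\Lambda^2)\rfloor$. If $\mu<800$, the right side of (3.3) is less than 1. Assume $\mu\ge800$, and take a random frame of $m=2\mu$ pairs. We reveal the pairs one at a time, each with its two bits of $z$.

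Fix a hidden unit, put $N=n+1$, and sort the indices by increasing $|u_k|$. Let $R$ consist of the first $3N/4-1$ indices and $R'$ of the next $N/8$. Put

$$M_0=\max_{k\in R}|u_k|,\qquad M=\max_{k\in R'}|u_k|.$$

The last $N/8$ indices have $|u_k|\ge M$, so lemma 2 applies with $\rho=1/8$. An opposed pair in $R$ costs at most $M_0$, and an opposed pair in $R'$ costs at most $M-M_0$. A move made of one pair of each kind therefore costs at most $M$. We show that, with high probability, such moves give all syndromes.

Call one of the first $\mu$ pairs *useful* if it is opposed, lies in $R'$, and has a syndrome different from those of the earlier pairs. Given the past, this has probability at least

$$\frac12\Big(\frac{N/8-3\mu}{n}\Big)^2\ge\frac1{200}.$$

Except with probability $e^{-\mu/1600}$, there are at least $\mu/400$ useful pairs. Suppose that this is so.

Fix $a\in G$. As $P$ ranges over the useful pairs, $a+h(P)$ takes at least $\mu/400-1\ge\mu/800$ nonzero values, which we call targets. At any later draw, the columns of the unused indices of $R$ form a set $X\subset G$ with $|X|\ge3N/4-1-4\mu$. A target $a'$ is then the syndrome of

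$$|X\cap(X+a')|\ge2|X|-N\ge n/3$$

available ordered pairs in $R$. So, given the past, each of the last $\mu$ pairs is opposed, lies in $R$, and has a target as its syndrome with probability at least $\mu/(4800n)$. The probability that none does is at most $e^{-\mu^2/(4800n)}$.

Call the frame *good* for unit $j$ if $\Delta_j\ge0$ and every $a\in G$ is the syndrome of a move of exactly two blocks and cost at most $M$. By a union bound over $a$ and by lemma 2, the frame fails to be good with probability at most

$$e^{-\mu/1600}+Ne^{-\mu^2/(4800n)}+4ne^{-2\mu}\le7n\exp\big(-c_0n/\Lambda^4\big).$$

Here we used $\mu\ge n/(25600\Lambda^2)$.

Add a unit with zero weights, so that there is at least one hidden unit. If (3.3) fails, some frame is good for all $p+1$ units. This frame is complete.

For any block $P$, take a move $B$ of two blocks with $h(B)=h(P)$. It does not contain $P$, since no pair has syndrome $0$. Thus $P\cup B$ is a move of syndrome $0$. Lemma 1 now gives a unit with $\Delta_j<0$, a contradiction. ∎

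**Remark 1.** For symmetric networks, the bound is optimal up to the constant in the exponent. Take one hidden unit for each $\xi\in\mathcal C$, with weights $\xi$, threshold $n-3$, and values in $\{0,1\}$. Within distance 1 of $\xi$, only this unit fires, so $A(x)=\xi$.

The obstacle is not peculiar to the Hamming code.

**Theorem 2.** *There are constants $c_1>0$ and $n_1$ with the following property. If a symmetric network corrects in one pass a code of length $n\ge n_1$ and redundancy $r\le n^{1/18}$, then $p\ge\exp(c_1n/r^{16})$.*

**Proof.** We first shorten the code. As long as some hyperplane of the span of the remaining columns misses at most $n/(2r)$ of them, discard the columns that it misses. The dimension drops each time, so at least half the columns remain. Fix the discarded inputs at $+1$ and ignore the corresponding outputs. This preserves symmetry and (2.4).

We may thus assume that $\dim G\le r\le(2n)^{1/18}$ and that every hyperplane of $G$ misses more than $n/(2r)$ columns. Put

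$$\rho=\frac1{8r},\qquad\varepsilon=\frac1{32r^2},\qquad\ell=\Big\lfloor\frac{\varepsilon n}{100r^2}\Big\rfloor,\qquad\mu=\Big\lfloor\frac{\varepsilon\ell}6\Big\rfloor.$$

Take a random frame of $\mu$ singletons and $\mu$ pairs. Fix a hidden unit. Set aside the $\lceil\rho n\rceil$ indices with largest $|u_k|$, and let $M$ be the least of these moduli. Lemma 2 applies, so it remains to show that the frame is $M$-cheap with high probability. List the other indices by increasing $|u_k|$.

*Step 1: runs.* We maintain a subspace $U$ and a division of the list into consecutive *runs*. The columns of each run lie in one coset of $U$, called its *color*. Initially $U=G$ and there is one run.

Whenever deleting at most $2\varepsilon n$ indices and making at most $8r$ new cuts allows $U$ to be replaced by a hyperplane of $U$, we do so. This happens at most $r$ times. At the end there are at most $9r^2$ runs, and at most $n/(16r)$ indices have been deleted.

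Divide each run into *windows* of $\ell$ consecutive indices, leaving a shorter remainder at its end. The colors of the runs that contain a window span $G/U$. Otherwise some hyperplane of $G$ would miss at most

$$\lceil\rho n\rceil+n/(16r)+9r^2\ell<n/(2r)$$

columns.

*Step 2: links.* A *link* consists of two consecutive windows of a run, neither of which is the first, second, or last window of that run. For a linear form $\gamma$ on $G$, a link is *$\gamma$-active* if at least $\varepsilon\ell^2$ of the pairs joining its two windows have $\gamma(h_k+h_l)=1$.

We claim that, if $\gamma$ does not vanish on $U$, more than $8r$ links are $\gamma$-active. Suppose not. In each window of an inactive link, fewer than $\varepsilon\ell$ indices have the minority value of $\gamma(h_k)$, and the two majority values agree. Cut the runs at the active links. Keep only the windows that belong to an inactive link, and in them only the majority indices. The number of deletions is at most

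$$(5\cdot9r^2+2\cdot8r)\ell+\varepsilon n\le2\varepsilon n.$$

Now $\gamma(h_k)$ is constant on each new run, so $U$ could have been replaced by $U\cap\ker\gamma$. This contradiction proves the claim.

*Step 3: the frame.* We require the frame to contain:

- a singleton in each window;
- an opposed pair joining any two distinct windows;
- for each $\gamma$ and each $\gamma$-active link, an opposed pair joining its windows with $\gamma(h_k+h_l)=1$.

There are at most $3n^22^r$ requirements. The frame uses $3\mu\le\varepsilon\ell/2$ indices. Hence, given the past, each draw of the appropriate size meets a given requirement with probability at least $\varepsilon\ell^2/(4n^2)$. The probability that some requirement fails is at most

$$3n^22^r\exp\big(-\mu\varepsilon\ell^2/(4n^2)\big)=\exp\big(-\Omega(n/r^{16})\big). \tag{3.4}$$

*Step 4: cheap moves.* Assume that all the requirements hold. The *neighborhood* of a link consists of its two windows, the window before, and the window after.

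Choose opposed pairs $P_1,\dots,P_d$ of the frame, across links with disjoint neighborhoods, whose syndromes form a basis of $U$. This can be done greedily. Take a form $\gamma$ that vanishes on the syndromes already chosen but not on $U$. Each earlier choice excludes at most 7 links, so a $\gamma$-active link is still available. Its required pair has a syndrome in $U$ that is independent of the earlier ones.

Given $a\in G$, choose runs that contain a window and whose colors add up to $a$ modulo $U$. Mark their first windows. If their number is odd, add a fictitious mark below the list, with weight $0$ and color $0$. Join the first mark to the second, the third to the fourth, and so on. This gives disjoint intervals.

No neighborhood contains a mark. Whenever the link of some $P_s$ lies inside an interval, split that interval: let it end at the window before the link and resume at the window after. These two windows have the same color, so the sum of the colors of all the endpoints is unchanged.

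For each resulting interval, take an opposed pair joining its end windows. If its lower end is fictitious, take a singleton in its upper end instead. The syndromes of these blocks add up to $a$ modulo $U$, and adding suitable pairs $P_s$ makes the sum exactly $a$.

The chosen blocks span disjoint stretches of the sorted list. Each costs the increase of $|u_k|$ along its stretch. Their total cost is therefore at most $M$, and the frame is $M$-cheap.

By (3.4) and lemma 2, the frame is complete and has $\Delta_j\ge0$, except with probability $\exp(-\Omega(n/r^{16}))$. Adding a zero unit, taking a union bound over the units, and applying lemma 1 gives the result. ∎

## 4. Iterated retrieval

With binary visible states, further passes do not remove the lower bound for the Hamming code.

**Corollary 1.** *Let a $\Lambda$-symmetric network have direct connections with $d_{ii}\ge0$, and let all the $g_i$ take values in $\{-1,1\}$. If it corrects the Hamming code in any number of passes, then (3.3) holds.*

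**Proof.** Start from $x(0)=\xi^i$. The vertex $x(1)$ is within distance 1 of some word $\xi'$, so the trajectory ends at $\xi'$. It also ends at $\xi$, and hence $\xi'=\xi$. Moreover $x(1)\ne x(0)$, since $x(0)$ cannot be a fixed point. Every vertex within distance 1 of $\xi$, other than $\xi^i$, has $i$th bit $\xi_i$. So the first pass repairs the wrong bit, and (2.4) holds. ∎

We now turn to continuous visible states. We use two classical devices: decoding by votes of parity checks [9], and computing a parity with parallel thresholds [11]. Cancelling unwanted terms by means of further symmetric units is in the spirit of the simulations in [8].

Let $u\in\{-1,0,1\}^n$ have $q$ nonzero entries. On the cube,

$$\sum_{\theta\in\{-q+1,\,-q+3,\,\dots,\,q-1\}}\operatorname{sgn}(u\cdot x-\theta)=u\cdot x. \tag{4.1}$$

The *staircase* of $u$ with *strength* $\kappa>0$ consists of the $q$ symmetric sign units with weights $\kappa u$ and thresholds $\kappa\theta$. It adds $\kappa uu^tx$ to $A(x)$. A staircase of strength zero is omitted. We write $\mathbf e_k$ for the $k$th unit vector.

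For a linear form $\gamma$ on $G$, let $S_\gamma=\{l:\gamma(h_l)=1\}$. Then $\prod_{l\in S_\gamma}x_l=(-1)^{\gamma(\sigma(x))}$. For each $k$, choose a basis $\Gamma_k$ of the linear forms, all of whose members equal 1 at $h_k$. Put

$$E_k(x)=(r-1)x_k+\sum_{\gamma\in\Gamma_k}\ \prod_{l\in S_\gamma\setminus\{k\}}x_l.$$

All the forms of $\Gamma_k$ equal 1 at $\sigma(x)$ exactly when $\sigma(x)=h_k$. Therefore

$$x_kE_k(x)=-1\ \text{ if }\sigma(x)=h_k,\qquad x_kE_k(x)\ge1\ \text{ otherwise}. \tag{4.2}$$

Let $u$ be the indicator vector of $S_\gamma\setminus\{k\}$. The corresponding product changes by $\pm2$ each time $u\cdot x$ crosses a threshold of (4.1). We can thus write

$$E(x)=E^0+(r-1)x+\sum_js_j\operatorname{sgn}(u_j\cdot x-\theta_j). \tag{4.3}$$

Here $E^0$ is constant, and each $s_j$ equals $\pm\mathbf e_k$ for some $k$ outside the support of $u_j$. The pairs $(u_j,\theta_j)$ make up at most $nr$ full staircases, so there are at most $n^2r$ of them. By (4.1),

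$$\sum_ju_j\operatorname{sgn}(u_j\cdot x-\theta_j)=Jx, \tag{4.4}$$

where $J$ is a symmetric matrix with entries in $[0,nr]$.

Call a state $y$ *$\alpha$-near* if one coordinate has modulus in $[\alpha,1]$ and all the others are $\pm1$. Let $\bar y$ be its vector of signs.

**Lemma 3.** *For every code and every $0<\alpha<1$, there are a number $K\ge1$ and a symmetric network with $O(n^2r)$ hidden sign units such that*

$$A(y)=K\bar y+\tfrac\alpha2E(\bar y)$$

*at every $\alpha$-near state $y$. No hidden unit is at its threshold in such a state.*

**Proof.** For each term of (4.3), take a symmetric unit with weights $u_j+\frac\alpha2s_j$ and threshold $\theta_j$. We have

$$|u_j\cdot\bar y-\theta_j|\ge1,\qquad|u_j\cdot(y-\bar y)|\le1-\alpha,\qquad|s_j\cdot y|\le1.$$

So the unit is not at its threshold, and its state is $\operatorname{sgn}(u_j\cdot\bar y-\theta_j)$. For the same reason, any staircase has the same state at $y$ as at $\bar y$. With $b=-\frac\alpha2E^0$, these units give

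$$J\bar y-\tfrac\alpha2(r-1)\bar y+\tfrac\alpha2E(\bar y).$$

For each $k<l$, add the staircase of $\mathbf e_k-\mathbf e_l$ with strength $J_{kl}$. This cancels the off-diagonal entries of $J$. Finally, add staircases of the $\mathbf e_k$ to raise all the diagonal entries to a common value $K\ge1$. ∎

**Theorem 3.** *Let $f$ be a truncated sigmoid. Every code of length $n$ and redundancy $r$ is corrected in two passes by a symmetric network with $O(n^2r)$ hidden units. Its visible units use $f$, and its hidden units use $t\mapsto f(t/T)$ for a sufficiently small $T>0$. Every word is a fixed point, and it is reached exactly within three passes from each of its neighbors.*

**Proof.** We first use hidden sign units, in two groups. Put $\alpha=f(1/2)$, take $K$ from lemma 3, and set

$$\eta=\frac{\alpha}{24K},\qquad\tau=\frac{1-f(1-\eta)}2.$$

*The rounding group.* Choose $L=\lceil200\ln(4n)\rceil$ linear forms independently and uniformly. Let $n_k$ be the number of them that equal 1 at $h_k$. By Hoeffding's inequality, some choice has $0.45L\le n_k\le0.55L$ for all $k$. Fix such a choice.

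Take $n$ columns of a Hadamard matrix whose order $H$ is a power of two in $[n,2n)$. For each chosen form $\gamma$ and each row, let $u$ be that row with its entries outside $S_\gamma$ set to zero. Include the staircase of $u$ with strength $5/(3HL)$. Since $n<2^r$, this uses $O(n^2r)$ units. By orthogonality, at a vertex $x$ the group adds $\beta_kx_k$ to $A_k$, where

$$\beta_k=\frac{5n_k}{3L}\in\Big[\frac34,\frac{11}{12}\Big].$$

The value of $u\cdot x$ determines $\prod_{l\in S_\gamma}x_l$, and consecutive values give opposite products. Call a value *forbidden* if the product is $-1$. No word gives a forbidden value. Each $\theta$ in (4.1) lies between a forbidden value and an allowed one. Move it, within that gap, to distance $\tau$ from the forbidden value. Nothing changes at the vertices of the cube.

Now let $x=\xi^i$ with $\xi\in\mathcal C$. Let $y$ lie on the segment from $x$ to $\xi$, with $|y_i-x_i|>\tau$. If $i\notin S_\gamma$, then $u\cdot y=u\cdot\xi$. If $i\in S_\gamma$, then $u\cdot x$ is forbidden, and $u\cdot y$ has passed the only threshold between $u\cdot x$ and $u\cdot\xi$. So the whole group has the same state at $y$ as at $\xi$, and it adds $\beta_k\xi_k$ to $A_k(y)$.

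*The marking group.* Take the network of lemma 3, with all weights and thresholds divided by $12K$. Add the staircase of each $\mathbf e_k$ with strength $11/12-\beta_k$. At an $\alpha$-near state, this group adds $(1-\beta_k)\bar y_k+\eta E_k(\bar y)$ to $A_k(y)$.

At every vertex we now have $A(x)=x+\eta E(x)$. By (4.2), each word is a fixed point. Let $x(0)=x=\xi^i$.

*First pass.* By (4.2), every coordinate $k\ne i$ stays at $x_k$, while $x_i(1)=f(1-\eta)\,x_i$. This state is $\alpha$-near, has the signs of $x$, and is at distance $2\tau$ from $x$.

*Second pass.* The marking group responds as at $x$, and the rounding group as at $\xi$. Thus

$$A_k(x(1))=(1-\beta_k)x_k+\beta_k\xi_k+\eta E_k(x).$$

For $k\ne i$ this is the same input as before. For $k=i$ we get $\xi_iA_i(x(1))=2\beta_i-1+\eta>1/2$. So $x(2)$ is $\alpha$-near and has the signs of $\xi$.

*Third pass.* Both groups respond as at $\xi$, and $x(3)=\xi$.

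These trajectories contain finitely many states, and in none of them is a hidden unit at its threshold. For small $T$, replacing $\operatorname{sgn}(t)$ by $f(t/T)$ leaves them unchanged. ∎

**Remark 2.** The proof uses only that $f$ is odd and nondecreasing, with $0<f<1$ on $(0,1)$ and $f=1$ on $[1,\infty)$. It therefore applies to a multithreshold function with the four values $\pm\frac12,\pm1$. By corollary 1, passing from two visible levels to four already gives an exponential saving on the Hamming code.

## 5. Departures from the assumptions

Theorem 1 becomes false if the condition $d_{ii}\ge0$ is dropped, and its dependence on $\Lambda$ cannot be removed.

**Theorem 4.** *Every code is corrected in one pass by networks of sign units, with $O(n^2r)$ hidden units, of each of the following kinds:*

1. *symmetric, with $D$ a negative multiple of the identity;*
2. *$\Lambda$-symmetric, with $\Lambda=4n^2r$ and $D=0$.*

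**Proof.** By (4.2), $E(x)$ has the signs of $\xi$ whenever $x$ is within distance 1 of $\xi\in\mathcal C$. All its entries have modulus at least 1.

For the first kind, add $D=-K\,\mathrm{Id}$ to the network of lemma 3. Then $A(x)=\frac\alpha2E(x)$ on the cube.

For the second kind, put $\zeta=1/(2n^2r)$. For each term of (4.3), take a unit with input weights $\zeta(u_j+s_j/2)$, threshold $\zeta\theta_j$, and output weights $\zeta u_j+s_j$. Its state is $\operatorname{sgn}(u_j\cdot x-\theta_j)$, and its ratios in (2.3) are $1$ and $2/\zeta$. Add the staircases of the $\mathbf e_k$ with strength $r-1$, and put $b=-E^0$. By (4.3) and (4.4), $A(x)=E(x)+\zeta Jx$. The entries of $\zeta Jx$ have modulus at most $1/2$, so $A(x)$ has the signs of $E(x)$. ∎

**Remark 3.** For the Hamming code, one pass thus needs superpolynomially many hidden units when $\Lambda\le n^{1/5}$, and polynomially many suffice when $\Lambda=4n^2\log_2(n+1)$.

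In [2], asymmetry is measured by the size of $\|W_2-W_1^t\|$ relative to $\|W_1\|$ and $\|W_2\|$. That measure cannot replace (2.3). In the second network of theorem 4, it can be made arbitrarily small by adding one saturated unit with large symmetric weights and compensating in $b$.

## 6. Conclusion

For symmetric networks with one hidden layer and nondecreasing transition functions, the re-iteration proposed in [2] can save exponentially many hidden units. On the Hamming code, a second pass through continuous units reduces their number from $2^{\Theta(n)}$ to $O(n^2\log n)$. No number of passes through binary visible units does so.

The lower bounds are asymptotic, and we have not optimized their constants. They say nothing about networks as small as those simulated in [2]. They also require every single error to be corrected. We leave open the best constant in the exponent, the case where a small fraction of failures is allowed, and the extension of theorem 2 to nonlinear sets of patterns.
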